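# Angle-Based Formation Tracking of Underactuated Vessels Without Velocity, Yaw-Rate or Heading Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when underactuated surface vessels can track a triangularly angle rigid formation if each follower measures only the displacements of its neighbors' hand points in its own rotating body frame. The followers have no velocity sensor, gyroscope, compass or communication link, and sensing among them is mutual. The vessels have linear damping, uncertain parameters and bounded disturbances. The leaders may translate, rotate and scale the formation with bounded velocity and acceleration, keeping its scale between two positive limits. All bounds are known to the designer but may be arbitrarily large. The problem is shown to be solvable if and only if no hand point lies on the closed segment joining the vessel's pivot point to its center of lateral resistance. Under this condition, a distributed law with sufficiently large gains drives the error to zero from every initial state, exponentially after a finite time, with bounded velocities and inputs. Otherwise, even a centralized causal controller with full state information fails.

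## I. Introduction

Angles do not change when a formation is translated, rotated or scaled. This makes them attractive for agents that share no coordinate frame [1]. Triangular angle rigidity turns angle constraints into linear equations [2], closely related to those of complex Laplacians [3]. It has led to globally convergent laws for single and double integrators [4], [5].

Le-Phan, Fan, Nguyen and Xie [6] brought this approach to underactuated planar agents. They control a *hand point* on each hull, as in [7], [8], and their second law dispenses with relative velocities. Each follower still measures its own surge speed, sway speed and yaw rate, cancels its dynamics exactly, and keeps its controller states in a nonrotating frame. The leaders share a constant velocity, and internal stability of the vessels is guaranteed below a speed limit. Maneuvering leaders are left as an open problem.

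Other designs for underactuated vessels also measure the vessel's own motion. Global practical tracking of general trajectories in [9] uses state feedback, and the recent global docking law of [10] uses measured velocities of the follower and the leader. The output-feedback laws of [11]–[13] estimate velocities from absolute position and heading. Frame-free designs for single integrators, such as [14], avoid the issue because velocity is then the input.

This leaves a basic question: does an angle-based formation of vessels need any measurement besides the relative displacements that define it? An observer cannot settle this, because a vessel's velocity and yaw rate cannot be recovered from those displacements (Remark 1). Moreover, the body frame turns at the unknown yaw rate, and the dynamics are quadratic in the unknown velocities.

For the vessel model of [6], with known bounds on the parameters, disturbances and maneuvers, this paper answers the question.

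1. If each hand point lies ahead of both the pivot point and the center of lateral resistance, or behind both, body-frame displacements suffice for global exact tracking (Theorem 1). This holds for every triangularly angle rigid formation and for any speed bound. Sufficiently small measurement errors, which may differ between agents, cause only small tracking errors (Corollary 1).
2. For every other hand point on the centerline, no additional sensing or communication helps (Theorem 2).

To our knowledge, global exact tracking under such sensing was not known even for one follower. The result concerns solvability: the gains depend on the formation, are chosen offline, and are conservative. Collision avoidance and the more general drift terms allowed in [6] are not treated.

The design builds on passivity-based coordination [15], the reference velocity of Slotine and Li [16], Levant's differentiator [17], and the linear-plus-signum feedback of [6]. Two further steps are needed. A lead filter in the yaw channel gives the hand point a passivity-type inequality without velocity feedback. An averaging argument then excludes persistent whirling motions, which rotation-invariant dampers cannot detect.

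Section II gives the model and the problem. Section III states and proves the results, Section IV applies them to the fleet of [6], and Section V concludes.

## II. Preliminaries and Problem Statement

**Notation:** The plane is identified with $\mathbb C$, with imaginary unit $\iota$. Vectors carry the real inner product $\langle x,y\rangle=\operatorname{Re}(x^{\mathsf H}y)$ and its norm $|\cdot|$. The adjoint of a real-linear map is denoted by $\top$. The map $\operatorname{sat}(x)=x/\max\{1,|x|\}$ is 1-Lipschitz. It is the gradient of the function $\Upsilon$ equal to $|x|^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Its blockwise version is written $\operatorname{Sat}$. Solutions are those of the differential inclusion obtained by setting $\operatorname{sgn}(0)=[-1,1]$, which include all Filippov solutions. Differential relations hold almost everywhere.

### A. Model of the Underactuated Vessels

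The agent index is dropped when one vessel is considered. A follower has position $p$, heading $\psi$ and rotation $\mathcal R=e^{\iota\psi}$. As in [6], it obeys $\dot p=\mathcal R(u+\iota v^\circ)$, $\dot\psi=r$ and

$$
\mathcal M\begin{bmatrix}\dot u\\ \dot v^\circ\\ \dot r\end{bmatrix}
+\begin{bmatrix}-m_{22}v^\circ r-m_{23}r^2\\ m_{11}ur\\ (m_{22}-m_{11})uv^\circ+m_{23}ur\end{bmatrix}
+\mathcal D\begin{bmatrix}u\\ v^\circ\\ r\end{bmatrix}
=\begin{bmatrix}F+w_u\\ w_v\\ T+w_r\end{bmatrix}. \tag{1}
$$

The inputs are the surge force $F$ and the yaw moment $T$, and $w_u,w_v,w_r$ are disturbances. The matrices $\mathcal M=[m_{ij}]$ and $\mathcal D=[d_{ij}]$ are symmetric positive definite, with zero $(1,2)$ and $(1,3)$ entries. The hand point is $h=p+l\mathcal R$, where $l\in\mathbb R$.

The *pivot point* and the *center of lateral resistance* lie on the centerline at

$$x_P=m_{23}/m_{22},\qquad x_D=d_{23}/d_{22}.$$

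Let $v=v^\circ+x_Pr$ and $\ell=l-x_P$. Subtracting $x_P$ times the second row of (1) from the third gives

$$
\begin{aligned}
m_1\dot u&=m_2vr-d_1u+F+w_u,\\
m_2\dot v&=-(m_1u+d_0)r-d_2v+w_v,\\
m_3\dot r&=-d_3r+T+N,\\
\dot h&=\mathcal R(u+\iota\nu),\qquad \nu=v+\ell r.
\end{aligned}\tag{2}
$$

Here $m_1=m_{11}$, $m_2=m_{22}$, $d_1=d_{11}$, $d_2=d_{22}$, and

$$
\begin{gathered}
m_3=m_{33}-x_Pm_{23}>0,\qquad d_3=d_{33}-2x_Pd_{23}+x_P^2d_{22}>0,\\
d_0=d_2(x_D-x_P),\qquad N=(m_1-m_2)uv-d_0v+w_r-x_Pw_v.
\end{gathered}
$$

The condition that decides solvability is

$$(l-x_P)(l-x_D)>0. \tag{3}$$

Equivalently, $\ell\neq0$ and $\kappa:=d_2-d_0/\ell>0$.

By (2), the shifted momentum $\Pi=\mathcal R(m_1u+d_0+\iota m_2v)$ satisfies

$$\dot\Pi=\mathcal R\big[F-d_1u+w_u+\iota(w_v-d_2v)\big]. \tag{4}$$

The yaw rate does not appear on the right. The same cancellation underlies the zero-sideslip point of [18], which is displaced from the pivot point by $\Pi/d_2$.

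### B. Triangular Angle Rigidity and Problem Formulation

Let $\xi\in\mathbb C^n$ be a nominal configuration of distinct points. Let $\mathcal T$ be a set of triples of agents that form nondegenerate triangles in $\xi$. For $\Delta=(i_1,i_2,i_3)\in\mathcal T$, define

$$
b_\Delta(h)=h_{i_2}-h_{i_1},\qquad
f_\Delta(h)=h_{i_3}-h_{i_1}-\frac{\xi_{i_3}-\xi_{i_1}}{\xi_{i_2}-\xi_{i_1}}\,b_\Delta(h).
$$

The coefficient depends only on the desired angles. Up to a nonzero factor, $f_\Delta=0$ is the angle-induced linear constraint of [2], [6]. Write the stacked residuals as $f=Ah$. *Triangular angle rigidity* means $\operatorname{rank}_{\mathbb C}A=n-2$, that is, $\ker A=\operatorname{span}_{\mathbb C}\{\mathbf 1,\xi\}$.

**Assumption 1.** The formation is triangularly angle rigid and has at least two leaders. Follower $i$ measures $\bar{\mathcal R}_i(h_j-h_i)$ for each agent $j$ sharing a triangle with it. It receives no other signal.

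**Assumption 2.** The target is $h^*(t)=p_0(t)\mathbf 1+\rho(t)\xi$, where $p_0,\rho$ are complex-valued with Lipschitz derivatives. The leaders satisfy $h_i=h_i^*$. For known constants,

$$0<\rho_{\min}\le|\rho|\le\rho_{\max},\qquad |\dot p_0|,\ |\ddot p_0|,\ |\dot\rho|,\ |\ddot\rho|\le\Lambda .$$

**Assumption 3.** The parameters $(\mathcal M_i,\mathcal D_i,l_i)$ lie in a known compact connected set $\mathcal P_i$ of parameters allowed in (1). The disturbances are measurable and bounded in absolute value by a known $\bar w>0$.

The formation, the sets $\mathcal P_i$ and these bounds are called the *data*. Let $\delta$ stack the follower errors $h_i-h_i^*$, and let $A_f$ consist of the follower columns of $A$. Then $f=A_f\delta$. The matrix $A_f$ is injective, because an element of $\ker A$ that vanishes at two leaders is zero.

**Problem 1.** Find causal control laws, depending only on the data, that give $\delta(t)\to0$ with bounded velocities and inputs. They must do so for all initial states and all parameters, maneuvers and disturbances allowed above.

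**Remark 1.** Take a motion with bounded errors, velocities and accelerations. Superimpose on the whole fleet a slow translation and a slow rotation about one leader. The measurements, and hence the inputs, do not change. The new motion satisfies (1) with slightly different disturbances. Thus the measurements determine neither a vessel's velocity nor its yaw rate.

**Lemma 1** ([17], [19]). *Let $\sigma$ be a scalar signal whose derivative is $L$-Lipschitz, and let*

$$\dot z=\hat z-4\sqrt L\,|z-\sigma|^{1/2}\operatorname{sgn}(z-\sigma),\qquad \dot{\hat z}=-2L\operatorname{sgn}(z-\sigma). \tag{5}$$

*Then $z=\sigma$ and $\hat z=\dot\sigma$ after a finite time. This time is bounded uniformly over such signals and over bounded sets of initial errors.*

## III. Main Results

### A. Tracking Control Law Using Only Body-Frame Displacements

Suppose (3) holds on every $\mathcal P_i$. Then $\ell_i$ has constant sign on $\mathcal P_i$. Turning the body frame by $\pi$ changes the signs of $u,v^\circ,F,w_u,w_v,l,m_{23},d_{23}$ and preserves the form of (1). We therefore orient each body frame so that $\ell_i>0$.

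Associate with each triangle the quantity $\sigma_\Delta=\sigma(f_\Delta,b_\Delta)$, where

$$\sigma(f,b)=\frac{(\bar bf,\ |f|^2)}{\sqrt{1+|f|^2+|b|^2}}\in\mathbb C\times\mathbb R .$$

The map $\sigma$ is smooth, has bounded first and second derivatives, and vanishes when $f=0$. Rigid motions of the triangle leave $\sigma_\Delta$ unchanged, so each follower in $\Delta$ can compute it.

For every $\Delta\ni i$, follower $i$ applies (5) to the three components of $\sigma_\Delta$ and obtains $\hat z_{\Delta i}\in\mathbb R^3$. Let $J_{\Delta i}$ be the derivative of $\sigma_\Delta$ with respect to $h_i$, and define

$$s_i=\sum_{\Delta\ni i}\Big[\bar A_{\Delta i}\operatorname{sat}(f_\Delta)+\theta J_{\Delta i}^\top\operatorname{sat}(\hat z_{\Delta i})\Big]. \tag{6}$$

For fixed $\hat z_{\Delta i}$, this is the gradient in $h_i$ of a function invariant under rigid motions. Evaluating (6) on the measured displacements therefore yields the body components $\bar{\mathcal R}_is_i=s_i^x+\iota s_i^y$. Superscripts $x,y$ denote body components throughout.

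The control law is

$$
\begin{aligned}
F_i&=-ks_i^x-\gamma\operatorname{sgn}(s_i^x),\\
Y_i&=-ks_i^y-k^{-2}\operatorname{sgn}(s_i^y),\\
\epsilon\dot\eta_i&=Y_i-\eta_i,\qquad T_i=K(\dot\eta_i+\beta\eta_i),
\end{aligned}
\qquad \epsilon=k^{-3/2},\quad K=k^4. \tag{7}
$$

The vector $-ks_i$ is a spring and damper force that one would like to apply at the hand point. The vessel cannot produce its lateral part, so that part is sent through a lead filter to the yaw moment.

**Theorem 1.** *Let Assumptions 1–3 hold, let (3) hold on every $\mathcal P_i$, and let $a>0$. There exist positive $\beta,\gamma,\theta,k_0$ and a function $L_0$, depending only on the data and $a$, with the following property. If $k\ge k_0$ and $L\ge L_0(k)$, every solution under (5)–(7) exists for all $t\ge0$ and has bounded velocities, controller states and inputs. Moreover, for some finite $t_*$,*

$$|\delta(t)|+|\dot\delta(t)|\le e^{-a(t-t_*)},\qquad t\ge t_* .$$

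*The time $t_*$ can be chosen uniformly over all allowed parameters, maneuvers, disturbances and initial headings, and over bounded sets of initial errors, velocities and controller states.*

### B. Auxiliary Lemmas

The word *eventually* means "after a time that is uniform in the sense of Theorem 1." That time may depend on the gains.

The proof uses two further numbers, $\lambda\in(0,1]$ and $R_0\ge1$. Choices are made in the order

$$\beta,\ \gamma,\ \lambda,\ R_0,\ \theta\le1,\ k,\ L .$$

Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the data and on choices already fixed. They never depend on $k$, $L$ or the initial state. We always take $k$ sufficiently large, and we fix $\beta=1+\max d_3/m_3$, with the maximum taken over all $\mathcal P_i$.

**Lemma 2.** *All solutions exist for $t\ge0$, and $u,v,r,\eta,F,T$ are bounded. Eventually $|u|+|v|+|\eta|\le Ck$. There is $L_0(k)$ such that, if $L\ge L_0(k)$, then eventually $\hat z_{\Delta i}=\dot\sigma_\Delta$ for all $\Delta\ni i$.*

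*Proof.* By (6), $|s_i|\le C$ whatever the differentiator states are. Hence $|F|+|Y|\le Ck$, and (4) gives

$$\tfrac{d}{dt}|\Pi|^2\le-c|\Pi|^2+C(1+|F|)|\Pi|. \tag{8}$$

Together with the equation for $\eta$, this gives the bounds on $u,v,\eta$. Then $T$ and $N$ are bounded, and by (2) so are $r$, $\dot h$ and $\ddot h$. Their eventual bounds depend on $k$ but not on $L$. Since $\sigma$ has bounded first and second derivatives, eventually $|\ddot\sigma_\Delta|\le L_0(k)$ for some $L_0(k)$. System (5) has no finite escape time, so Lemma 1 applies. ∎

From now on, only times at which the differentiators are exact are considered. Let $s$ stack the $s_i$, let $\dot\sigma$ stack the $\dot\sigma_\Delta$, and let $J=[J_{\Delta i}]$, with columns indexed by followers. Then

$$s=A_f^{\mathsf H}\operatorname{Sat}(f)+\theta J^\top\operatorname{Sat}(\dot\sigma). \tag{9}$$

Define

$$U=\sum_\Delta\Upsilon(f_\Delta),\qquad \Gamma=\sum_\Delta\min\{|\dot\sigma_\Delta|,|\dot\sigma_\Delta|^2\}.$$

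Because $A_f$ is injective, $U$ lies between two positive multiples of $\min\{|\delta|,|\delta|^2\}$.

**Lemma 3.** *There are constants $\phi\in(0,1]$, $c$ and $C$, depending only on the data, such that the following statements hold for each $\lambda\in(0,1]$ and all sufficiently small $\theta$.*

*(a) $\langle s,\dot\delta\rangle\ge\dot U+\theta\Gamma-C$ and $\langle s,\delta\rangle\ge c|\delta|-C$.*

*(b) If $|\delta|\le\phi$, then $J^\top J\succeq cI$, $|\dot\delta|\le C(\sqrt\Gamma+\Gamma+|\delta|)$, and*

$$\langle s,\dot\delta+\lambda\delta\rangle\ge\dot U+\tfrac\theta2\Gamma+\tfrac\lambda2U .$$

*(c) If $|\delta|\le\phi$ and $s=0$, then $\dot U\le-2aU$.*

*Proof.* We have $\dot\sigma=J\dot\delta+g$, where $g_\Delta=\partial_b\sigma(f_\Delta,b_\Delta)[\dot\rho\,b_\Delta(\xi)]$. Since $\sigma(0,b)\equiv0$, it follows that $|g|\le C\min\{1,|\delta|\}$.

At $\delta=0$, the complex component of $(Jx)_\Delta$ is $\bar b_\Delta(A_fx)_\Delta/\sqrt{1+|b_\Delta|^2}$, and $|b_\Delta|\ge c$ by Assumption 2. Thus $|Jx|\ge c|x|$ there. Since $J$ is Lipschitz in $\delta$, such a bound persists for $|\delta|\le\phi$ with $\phi$ small. As $|\dot\sigma_\Delta|\le\sqrt\Gamma+\Gamma$, the first two claims in (b) follow.

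By (9) and $\langle\operatorname{sat}f_\Delta,f_\Delta\rangle\ge\Upsilon(f_\Delta)$,

$$
\langle s,\dot\delta\rangle=\dot U+\theta\Gamma-\theta\langle\operatorname{Sat}\dot\sigma,g\rangle,\qquad
\langle s,\delta\rangle\ge U-C\theta|\operatorname{Sat}\dot\sigma||\delta|. \tag{10}
$$

Also $|\operatorname{Sat}\dot\sigma|\le\min\{C,\sqrt\Gamma\}$. This gives (a) for small $\theta$.

For $|\delta|\le\phi$, the two error terms in (10) total at most $C\theta\sqrt\Gamma|\delta|\le\frac\theta2\Gamma+C\theta U$, which completes (b). If also $s=0$, then (10) gives $U\le C\theta^2\Gamma$ and $\dot U\le-\frac\theta2\Gamma+C\theta U$. Hence $\dot U\le-(c/\theta-C\theta)U$, which proves (c). ∎

The next lemma shows that, in an energy balance, the vessel responds almost as if the whole force $-ks_i$ acted at its hand point. For one follower, put

$$\chi=m_3r-K\eta,\qquad E=d_1u^2+\frac{m_2d_2}{m_1}v^2,\qquad Z=K\eta^2+\frac{\chi^2}{K}.$$

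A substitution like $\chi$ is used for Hessian-driven damping in [20].

**Lemma 4.** *Let $V(t)\in\mathbb C$ be locally absolutely continuous, with $|V|+|\dot V|\le Ck$ eventually. For each follower there is a function $S$ of its state and of $V$ such that, eventually,*

$$cE-C(1+|V|^2)\le S\le C(1+|V|^2+E+Z),$$

$$\dot S\le-k\langle s_i,\dot h_i-V\rangle-k\frac{d_0}{m_1}s_i^x-E-cZ+C(1+|V|+\sqrt E)(1+|V|+|\dot V|).$$

*Proof.* Let $S'=|\Pi-m_1V|^2/(2m_1)$. The body components of $\Pi/m_1-V$ are $u+d_0/m_1-V^x$ and $m_2v/m_1-V^y$. By (4) and (7),

$$\dot S'\le-ks_i^x\Big(u-V^x+\frac{d_0}{m_1}\Big)-E+C(1+|V|+\sqrt E)(1+|V|+|\dot V|). \tag{11}$$

For the yaw channel, put $\alpha=d_3/m_3$, $\beta'=\beta-\alpha\ge1$, $\ell'=\ell/m_3$ and $y=v-V^y$. Then

$$\dot\chi=-\alpha\chi+\beta'K\eta+N,\qquad \nu-V^y=\ell'(K\eta+\chi)+y .$$

Define

$$S''=\frac{\ell'}2\Big(\epsilon K\eta^2+\frac{\chi^2}{\beta'K}\Big)+\epsilon\eta(\ell'\chi+y).$$

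Using $Y=\eta+\epsilon\dot\eta$, we obtain the identity

$$Y(\nu-V^y)-\dot S''=\ell'K\eta^2+\frac{\ell'\alpha\chi^2}{\beta'K}+\eta y-\frac{\ell'\chi N}{\beta'K}-\epsilon\eta(\ell'\dot\chi+\dot y). \tag{12}$$

The first two terms on the right sum to at least $cZ$. The definition of $Z$ gives

$$|\eta|\le\sqrt{Z/K},\qquad |\chi|+|r|\le C\sqrt{KZ}.$$

Lemma 2 and (2) give

$$|y|\le Ck,\qquad |N|\le Ck^2,\qquad |\dot\chi|+|\dot y|\le C(k\sqrt{KZ}+k^2).$$

Since $K=k^4$ and $\epsilon k=k^{-1/2}$, the last three terms of (12) are $O(\sqrt Z+k^{-1/2}Z)$. The signum term in $Y$ contributes at most $k^{-2}|\nu-V^y|\le C(\sqrt Z+1)$. For large $k$, therefore,

$$\dot S''\le-ks_i^y(\nu-V^y)-cZ+C .$$

Adding (11) proves the differential inequality for $S=S'+S''$.

Finally, the cross term in $S''$ has absolute value at most

$$C\sqrt{\epsilon K}\,|\eta|\,\big(\sqrt\epsilon\,|\chi|/\sqrt K+k^{-1}\big).$$

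Hence $-1\le S''\le C(1+Z)$ for large $k$, and the bounds on $S$ follow. ∎

Two difficulties remain. The term $kd_0s_i^x/m_1$ can supply power of order $k$. Also, the dampers do not act on a triangle that rotates rigidly. The next lemma shows that triangles of the wrong shape cannot keep moving rigidly while the spring forces average to zero. The mean over an interval $I$ is denoted by $\operatorname{av}_I$.

**Lemma 5.** *For every $R_1>0$ there is $\zeta>0$, depending only on $R_1$ and the data, with the following property. Let $\delta,\rho$ be continuous on a compact interval $I$, with $|\delta|\le R_1$ and $\rho_{\min}\le|\rho|\le\rho_{\max}$. Suppose that $\rho$ and all $\sigma_\Delta$ have oscillation at most $\zeta$ on $I$, and that*

$$|A_f^{\mathsf H}\operatorname{av}_I\operatorname{Sat}(f)|\le\zeta .$$

*Then $|\delta|\le\phi/2$ on $I$.*

*Proof.* First, $\sigma(f,b)$ determines $(\bar bf,|f|^2)$. Indeed, $\sigma=0$ exactly when $f=0$. Otherwise the ratio of its components determines $b/f$. Its last component is then $|f|^2/\sqrt{1+(1+|b/f|^2)|f|^2}$, which is strictly increasing in $|f|$. By compactness, this dependence on $\sigma$ is uniformly continuous when $(f,b)$ ranges over a compact set.

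Suppose the lemma fails along a sequence with $\zeta\to0$, and rescale the intervals to $[0,1]$. Along a subsequence, $\rho$, $|f_\Delta|$ and $\bar b_\Delta f_\Delta$ converge uniformly to constants $\rho_\infty\ne0$, $a_\Delta$ and $\pi_\Delta$. We may also assume that $\operatorname{av}\delta\to x$ and $\operatorname{av}\operatorname{Sat}(f)\to e$. Then $A_f^{\mathsf H}e=0$.

Averaging $f_\Delta=\max\{1,|f_\Delta|\}\operatorname{sat}(f_\Delta)$ gives $(A_fx)_\Delta=\max\{1,a_\Delta\}e_\Delta$. Consequently,

$$0=\langle e,A_fx\rangle=\sum_\Delta\max\{1,a_\Delta\}|e_\Delta|^2 .$$

Thus $e=0$ and $x=0$. It follows that $\operatorname{av}f_\Delta\to0$ and $\operatorname{av}b_\Delta\to\rho_\infty b_\Delta(\xi)\neq0$.

Now average the identity $|f_\Delta|^2b_\Delta=\overline{(\bar b_\Delta f_\Delta)}\,f_\Delta$. In the limit,

$$a_\Delta^2\,\rho_\infty b_\Delta(\xi)=\bar\pi_\Delta\cdot0 .$$

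Every $a_\Delta$ is therefore zero. Hence $\delta\to0$ uniformly, a contradiction. ∎

The last lemma bounds the internal dynamics for any value of $\Lambda$.

**Lemma 6.** *There are $\phi_1\in(0,1]$ and $\bar B$, depending only on the data, such that the following holds for any inputs. Whenever $|\dot\delta_i|\le\phi_1$,*

$$\bar{\mathcal R}_i\ddot\delta_i=\frac{F}{m_1}+\iota\frac{\ell T}{m_3}+B_i,\qquad |B_i|\le C(1+v^2). \tag{13}$$

*If $|\dot\delta_i|\le\phi_1$ for all $t\ge t_0$, then $|B_i|\le\bar B$ after a further time that is bounded in terms of $|v(t_0)|$.*

*Proof.* Take $\phi_1\le\kappa\ell/(2m_1)$ for all allowed parameters. If $|\dot\delta_i|\le\phi_1$, then $|u|+|\nu|\le C$ and $r=(\nu-v)/\ell$. Substituting (2) into $\bar{\mathcal R}\ddot h=\dot u-r\nu+\iota(\dot\nu+ru)$ gives (13).

Let $V=\dot h_i^*$, so that $\frac{d}{dt}V^y=-rV^x+O(1)$. By (2),

$$\frac{d}{dt}(m_2v-m_1V^y)=-\Big(\kappa-\frac{m_1(u-V^x)}{\ell}\Big)v+O(1).$$

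The coefficient in parentheses lies in $[\kappa/2,3\kappa/2]$, and $V^y$ is bounded. Hence $|v(t)|\le C|v(t_0)|e^{-c(t-t_0)}+C$, with constants depending only on the data. ∎

We now fix $\gamma=(\bar B+2)\max m_1$.

### C. Proof of Theorem 1

The proof has five steps. In it, $E$ and $Z$ denote sums over the followers.

**Step 1: A global bound.** Let $\delta^p_i=\delta_i-\ell_i\mathcal R_i$. Its derivative $\mathcal R_i(u_i+\iota v_i)-\dot h_i^*$ does not contain $r_i$. Define

$$x=R_0\operatorname{sat}(\delta^p/R_0),\qquad V_i=\dot h_i^*-\lambda x_i,$$

where $\operatorname{sat}$ acts on the whole stacked vector. Then $|V_i|\le C+R_0$ and $|\dot V_i|\le C+C\lambda\sqrt E$. For $k\ge R_0^2$, Lemma 4 applies with constants independent of $\lambda$, $R_0$ and $\theta$. Its last terms sum to at most $C\lambda E+CR_0\sqrt E+CR_0^2$.

Choose $\kappa_0\in(0,1]$ with $\kappa_0\le\kappa/d_2$ for all allowed parameters. Fix $\lambda$ so that $C\lambda\le\kappa_0/4$. Then $W=kU+\sum_iS_i$ satisfies

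$$\dot W\le k\dot U-k\langle s,\dot\delta+\lambda x\rangle-k\sum_i\frac{d_{0i}}{m_{1i}}s_i^x-\Big(1-\frac{\kappa_0}2\Big)E-cZ+CR_0^2. \tag{14}$$

Since $|s|\le C$, Lemma 3(a) gives $\langle s,\delta^p\rangle\ge c|\delta^p|-C$. The vector $x$ equals $\delta^p$ times a factor in $(0,1]$, so $\langle s,x\rangle\ge c|x|-C$. Therefore

$$\dot W\le-k\theta\Gamma-\tfrac12E-cZ-c_1k|x|+C_1k, \tag{15}$$

with $c_1,C_1$ independent of $R_0$ and $\theta$. Fix $R_0$ so large that $c_1R_0\ge C_1+1$ and that $|\delta|\le\phi$ implies $|\delta^p|\le R_0$.

If $|\delta^p|\ge R_0$, then $\dot W\le-k$. Otherwise $W\le C(k+E+Z)$. By (15), there is thus a constant $C_2$ such that $W\ge C_2k$ implies $\dot W\le-k$ in both cases. Hence eventually $W\le C_2k$.

Since $W\ge kU+cE-C$, this bound and integration of (15) give, eventually,

$$|\delta|\le R_1,\qquad E\le Ck,\qquad\int_t^{t+1}(k\theta\Gamma+Z)\le Ck. \tag{16}$$

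The constant $R_1$ is independent of $\theta$ and $k$.

**Step 2: The error is small most of the time.** Take $\zeta$ from Lemma 5 for this $R_1$. Fix $\theta$ small enough for Lemma 3, and so that the second term of (9) has norm at most $\zeta/2$.

By (4), (7) and (16),

$$ks_i+\frac{d}{dt}\big(\Pi_i+\iota\epsilon\mathcal R_i\eta_i\big)=O\big(\sqrt k+|\eta_i|+\epsilon|r_i\eta_i|\big).$$

Here $|\eta_i|\le\sqrt Z$ and $|r_i\eta_i|\le CZ$. Also $|\Pi_i|+\epsilon|\eta_i|\le C\sqrt k$. Integrating and using (16), we get

$$\Big|\int_Is\,dt\Big|\le Ck^{-1/2}$$

for every sufficiently late interval $I$ of length at most one.

Divide a late unit interval into $\lceil k^{1/4}\rceil$ equal pieces. On each piece, $|\operatorname{av}_Is|\le Ck^{-1/4}\le\zeta/2$, and $\rho$ oscillates by at most $\zeta$.

By (16), the number of pieces with $\int_I\Gamma>\zeta/2$ is bounded independently of $k$. On every other piece, each $\sigma_\Delta$ oscillates by at most $\int_I(1+\Gamma)\le\zeta$, so Lemma 5 applies. Consequently, the set $\mathcal B=\{t:|\delta(t)|>\phi/2\}$ eventually satisfies

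$$\operatorname{meas}\big(\mathcal B\cap[t,t+1]\big)\le Ck^{-1/4}. \tag{17}$$

**Step 3: An energy bound independent of $k$.** Put

$$\vartheta=\min\{1,\max\{0,2-2|\delta|/\phi\}\},\qquad \mu_i=d_{0i}/m_{1i}-\lambda\ell_i .$$

Outside $\mathcal B$ we have $\vartheta=1$ and $\langle s,x\rangle=\langle s,\delta\rangle-\sum_i\ell_is_i^x$. There we apply Lemma 3(b) in (14). On $\mathcal B$ we apply Lemma 3(a) and use the boundedness of $s$, $x$ and $U$. In both cases,

$$\dot W\le-\frac{k\theta}2\Gamma-\frac{k\lambda}2U-\Big(1-\frac{\kappa_0}2\Big)E-cZ-\vartheta k\sum_i\mu_is_i^x+C+Ck\mathbf 1_{\mathcal B}. \tag{18}$$

For each follower, the surge equation and $r=(\nu-v)/\ell$ give

$$-ks^x=m_1\dot u+\frac{m_2}{\ell}v^2-\frac{m_2}{\ell}v\nu+O(1+|u|).$$

Condition (3) controls the resulting coefficient of $v^2$:

$$\frac{\mu m_2}{\ell}\le\frac{m_2}{m_1}(d_2-\kappa)\le(1-\kappa_0)\frac{m_2d_2}{m_1}.$$

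Where $|\delta|\le\phi$, Lemma 3(b) gives $|\nu_i|+|\dot\vartheta|\le C(1+\Gamma)$. Elsewhere $\vartheta=\dot\vartheta=0$. With $P=\vartheta\sum_i\mu_im_{1i}u_i$, it follows that

$$-\vartheta k\sum_i\mu_is_i^x\le\dot P+(1-\kappa_0)E+C\sqrt E\,(1+\Gamma)+C .$$

By (16), $C\sqrt E\,\Gamma\le k\theta\Gamma/4$ for large $k$. Substituting in (18), we find that $W_1=W-P$ satisfies

$$\dot W_1\le-c(k\Gamma+kU+E+Z)+C+Ck\mathbf 1_{\mathcal B}. \tag{19}$$

Moreover,

$$kU+cE-C\le W_1\le C(1+kU+E+Z).$$

Thus $\dot W_1\le-cW_1+C+Ck\mathbf 1_{\mathcal B}$. By (17), eventually $W_1\le Ck^{3/4}$, so that $U\le Ck^{-1/4}$. For large $k$ this forces $|\delta|\le\phi/2$. The last term of (19) then vanishes permanently, and eventually $W_1\le C$. Using (19) once more, we obtain

$$|\delta|\le Ck^{-1/2},\qquad E\le C,\qquad\int_t^{t+1}(k\Gamma+Z)\le C. \tag{20}$$

**Step 4: The velocity error becomes and stays small.** In the first unit interval on which (20) holds, choose $t_0$ with $k\Gamma(t_0)+Z(t_0)\le C$. Then

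$$|\dot\delta(t_0)|+|s(t_0)|\le Ck^{-1/2},\qquad|\chi_i(t_0)|\le Ck^2 .$$

Choose $\phi_2\le\min\{\phi,\phi_1\}$, independent of $k$, so that no saturation in (9) is active when $|\delta|,|\dot\delta|\le\phi_2$. Let $[t_0,t_1)$ be the maximal interval on which $|\dot\delta|<\phi_2$.

On this interval $u,v,\nu,r,N$ are $O(1)$. Since $\dot\chi=-\beta\chi+(\beta m_3-d_3)r+N$ and $K\eta=m_3r-\chi$,

$$|\eta_i(t)|\le Ck^{-2}e^{-\beta(t-t_0)}+Ck^{-4}. \tag{21}$$

Also,

$$s=H\dot\delta+q,\qquad H=\theta J^\top J\succeq cI,\qquad q=A_f^{\mathsf H}A_f\delta+\theta J^\top g .$$

The vector $q$ is a smooth function of $(\delta,\rho,\dot\rho)$ that vanishes at $\delta=0$. Hence

$$|\dot\delta|\le C(|s|+|\delta|),\qquad |\dot q|\le C(|\delta|+|\dot\delta|),\qquad \|H\|+\|\dot H\|\le C.$$

The function $Q=\frac12\langle s,H^{-1}s\rangle$ therefore satisfies

$$\dot Q\le\langle s,\ddot\delta\rangle+C|s|(|s|+|\delta|).$$

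By (7), $T=(K/\epsilon)\big(Y-(1-\epsilon\beta)\eta\big)$. Put $G_i=\ell_ik^{11/2}/m_{3i}$. Then (13) yields

$$
\begin{aligned}
\dot Q\le{}&-\sum_i\frac{k(s_i^x)^2+\gamma|s_i^x|}{m_{1i}}
-\sum_iG_i\Big[k(s_i^y)^2+(k^{-2}-|\eta_i|)|s_i^y|\Big]\\
&+\sum_i|B_i||s_i|+C|s|\big(|s|+k^{-1/2}\big).
\end{aligned}\tag{22}
$$

We have $|B_i|\le C$ by (20). By Young's inequality and (21),

$$G_i|\eta_i||s_i^y|\le\tfrac12G_ik(s_i^y)^2+\frac{G_i\eta_i^2}{2k}\le\tfrac12G_ik(s_i^y)^2+C\sqrt k .$$

So $\dot Q\le-ckQ+C\sqrt k$, which gives $Q\le Ck^{-1/2}$ on $[t_0,t_1)$. For large $k$ it follows that $|\dot\delta|\le Ck^{-1/4}\le\phi_2/2$ there. Hence $t_1=\infty$.

**Step 5: Exact convergence.** By Lemma 6 and (21), eventually $|B_i|\le\bar B$ and $|\eta_i|\le k^{-2}/2$. Both $\gamma/m_{1i}$ and, for large $k$, $G_ik^{-2}/2$ are at least $\bar B+2$. Inequality (22) then gives

$$\dot Q\le-|s|\le-c\sqrt Q .$$

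Thus eventually $s\equiv0$. From then on $\dot U\le-2aU$ by Lemma 3(c), and $|\dot\delta|\le C|\delta|$. This proves the exponential estimate, after increasing $t_*$ to absorb the constant.

Lemma 2 bounds the velocities, the inputs and $\eta$. The differentiator states eventually equal $\sigma_\Delta$ and $\dot\sigma_\Delta$, which are bounded. Every waiting time above is uniform in the stated sense. ∎

**Corollary 1** (Measurement errors). *Fix gains as in Theorem 1, a bounded set of initial conditions and $\varepsilon>0$. There is $\bar e>0$ with the following property. If each measured displacement has an arbitrary measurable error of size at most $\bar e$, then velocities, controller states and inputs remain bounded, and $|\delta|\le\varepsilon$ after a finite time.*

*Proof.* Use as state the errors, headings modulo $2\pi$, velocities and controller states, together with $\rho,\dot\rho,\dot p_0$. Let the disturbances and leader accelerations range over their bounds. The noise-free loop is then an autonomous, upper semicontinuous inclusion with compact convex values.

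The bound $|s_i|\le C$ also holds with noise. Hence noisy solutions from a compact set are uniformly bounded and Lipschitz on finite intervals. As $\bar e\to0$, every sequence of them has a subsequence that converges locally uniformly, and the limit is a noise-free solution [21, §7].

By Theorem 1 and the proof of Lemma 2, all noise-free solutions eventually remain in one compact set $\Omega$. Let $\mathcal K$ be a compact set containing the initial set and a neighborhood of $\Omega$. Choose $\tau>0$ such that noise-free solutions from $\mathcal K$ lie in $\Omega$ and satisfy $|\delta|\le\varepsilon/2$ for $t\ge\tau$.

By the subsequence property, for small $\bar e$ every noisy solution from $\mathcal K$ lies in $\mathcal K$ and satisfies $|\delta|\le\varepsilon$ on $[\tau,2\tau]$. Restarting at $\tau,2\tau,\dots$ proves the claim. ∎

### D. Necessity of the Hand-Point Condition

A controller is *causal* if its inputs up to any time do not depend on later disturbances. In this subsection it may be centralized and may know all states and parameters.

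**Theorem 2.** *Suppose (3) fails for some follower, and let the leaders be at rest. For every causal controller, every initial state and every $\bar w>0$, there is a piecewise constant sway disturbance with $|w_v|=\bar w$ under which that follower has unbounded inputs or fails to converge to its target.*

*Proof.* Suppose the inputs are bounded and $h$ converges. Inequality (8) holds for every $l$. Together with (2), it shows that $u,v,r$ and their derivatives are bounded. Thus $\ddot h$ is bounded, and Barbalat's lemma gives $\dot h\to0$. Hence $u\to0$ and $\nu\to0$.

*Case $\ell\ne0$.* Here $\kappa\le0$, and the sway equation becomes

$$m_2\dot v=-\kappa v+w_v+o(1).$$

On each interval $[j,j+1)$, $j\in\mathbb N$, take $w_v=\bar w$ if $v(j)\ge0$, and $w_v=-\bar w$ otherwise. Causality makes this recursive choice well defined. Variation of constants gives

$$|v(j+1)|\ge|v(j)|+\frac{\bar w}{2m_2}$$

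for all large $j$. This contradicts the boundedness of $v$.

*Case $\ell=0$.* Now $v=\nu\to0$ and $m_2\dot v=w_v-d_0r+o(1)$. Take $w_v=(-1)^j\bar w$ on $[j,j+1)$. For $0<\tau<1$, integrate over $[j-\tau,j]$ and over $[j,j+\tau]$, subtract, and let $j\to\infty$. The result is

$$2\bar w\tau\le|d_0|\,\tau^2\operatorname{ess\,sup}|\dot r|,$$

which is false for small $\tau$. ∎

Theorems 1 and 2 together give the characterization.

**Corollary 2.** *Under Assumptions 1–3, Problem 1 is solvable if and only if (3) holds on every $\mathcal P_i$. The criterion is unchanged if the followers are given full state information, exact parameters and unlimited communication.*

## IV. Example

Consider the square formation simulated in [6], with leaders 1 and 2 and $\xi=(1,\,1+\iota,\,\iota,\,0)$. Its two residuals are

$$h_4-h_1-\iota(h_2-h_1),\qquad h_3-h_4-\tfrac{1+\iota}{2}(h_2-h_4).$$

They determine $h_4$ and then $h_3$, so the formation is triangularly angle rigid. In SI units, the vessels have $m_{11}=220$, $m_{22}=295$, $m_{23}=3$, $d_{22}=105$ and $d_{23}=-25$. Thus

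$$x_P=3/295\approx0.010\ \text{m},\qquad x_D=-25/105\approx-0.238\ \text{m}.$$

For the offset $l=1.4$ m used there, the internal stability condition of [6] requires a constant leader velocity with

$$\|\mathbf v_0\|_\infty<(d_{22}l-d_{23})/m_{11}\approx0.78\ \text{m/s}.$$

Theorem 1 covers the same fleet for any prescribed bounds on speed and acceleration, including turns, stops and changes of scale. It needs no velocity, yaw-rate or heading sensor, and it allows any $l>x_P$.

The choice $l=0$ lies between $x_D$ and $x_P$. By Theorem 2, no causal controller with bounded inputs can guarantee that the body origins of these vessels converge to the formation under all allowed disturbances. For this fleet, an offset hand point is necessary.

## V. Conclusion

For vessels with linear damping and known bounds on parameters, disturbances and maneuvers, a triangularly angle rigid formation can be tracked from body-frame displacements alone whenever it can be tracked at all. The deciding condition is that each hand point lie outside the segment between the pivot point and the center of lateral resistance. The gains supplied by the proof are large, especially in the yaw channel, and the law has not been tested numerically. Moderate explicit gains, adaptation to unknown bounds, nonlinear damping and directed sensing are not settled here.
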